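# Sharp Identity-Decay Laws for Non-Orthogonal Token Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise schedules for continuous diffusion language models depend on when, and how quickly, a corrupted token is overtaken by its competitors. The Competition Threshold Theory of Jia et al. gives a probit law for this transition in an orthogonal surrogate, and a union bound for general embeddings. We determine the worst-case transition without assuming orthogonality.

Suppose that each of $V$ tokens has $V^{o(1)}$ neighbors of cosine similarity above $b$, and that the similarities of the source token are bounded away from one. We prove that the transition window is asymptotically between $1$ and $(1-b)^{-1/2}$ times the orthogonal window, and that both constants are attained. When no similarity exceeds $b$, we also obtain a preservation guarantee in terms of $b$ and the half-retention point. It is optimal at every failure tolerance below one half, up to a bounded shift in the signal-to-noise amplitude.

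Both results follow from one differential inequality for the quantiles of a Gaussian maximum. For Euclidean codes whose noise threshold is small relative to their minimum distance, it improves the Tillich–Zémor inequality by the optimal factor $\sqrt2$.

## 1 Introduction

A continuous diffusion language model learns to recover tokens from noisy embeddings. Recovery is trivial over most of a standard noising trajectory and then becomes impossible within a short interval. The length of this interval determines how training and sampling steps should be spaced.

Jia et al. [1] analyze the interval through pairwise competition among $V=N+1$ unit directions in $\mathbb R^d$. Write $\kappa$ for the effective noise magnitude, $h=\sqrt d/\kappa$, and $P(h)$ for the probability that the source token is still ranked first. They prove two quantitative statements:

$$
1-P(h)\le N\,\bar\Phi\Big(h\sqrt{(1-a_{\max})/2}\Big),
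\qquad
P^{\perp}(h)=\Phi(h-m_N)+O(1/\ln V). \tag{1}
$$

Here $\Phi=1-\bar\Phi$ is the standard normal distribution function, $a_{\max}$ is the largest similarity to the source, and $m_N$ is the expected maximum of $N$ independent standard Gaussians.

The first statement holds for every vocabulary, but it does not locate the transition or bound its width. The second yields temporal compression, but only for orthogonal tokens. For other geometries, [1] treats the residual noise projections as independent and assesses the resulting error empirically. The best bound we know on the width in terms of separation alone is due to Tillich and Zémor [2]. It exceeds the true width by a factor $\sqrt2$ even for large orthogonal vocabularies.

In this paper, we obtain the sharp bounds. After a natural normalization, the covariance of two distinct competitors is at most half of the variance bound for a single competitor. Gaussian isoperimetry uses only the variance. We show that the covariance controls the retention curve, until the far tail where isolated competitors take over. Our contributions are as follows.

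- We prove a differential inequality for the retention curve of every source token, valid in every dimension and at every noise level (Theorem 1).
- We integrate it to a preservation guarantee that doubles the Tillich–Zémor exponent near the threshold, and we show that equicorrelated vocabularies attain it at all tolerances (Theorem 2).
- We extend the probit law and temporal compression to vocabularies with sparse semantic clusters, with optimal constants for the window (Corollary 1).

## 2 Related Work

### 2.1 Token Identity in Continuous Diffusion

Competition thresholds and the decomposition of the noise along the source direction are taken from [1]. Davis et al. [3] also compute pairwise decoding probabilities for arbitrary embeddings. Pairwise probabilities determine the expected rank, whereas top-1 retention depends on the joint law of all competitors. We control this joint law without an independence approximation.

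### 2.2 Decoding Thresholds in Gaussian Noise

Top-1 retention is the success probability of maximum-likelihood decoding for a spherical code. Conditioning on the noise along the transmitted signal is the idea of Berlekamp's tangential bound [4]. Tillich and Zémor [2] apply Gaussian isoperimetry to Voronoi cells and bound the error curve in terms of the minimum distance and the threshold. We obtain an asymptotically optimal bound from the same two parameters.

Mulgund's proof of the weak simplex conjecture [5] identifies the vocabulary with the best average retention. Niles-Weed and Zadik [6] locate an all-or-nothing transition to first order under an overlap condition. Neither result bounds the width of the transition for a general vocabulary.

### 2.3 Superconcentration of Gaussian Maxima

Chatterjee [7] bounds the variance of a Gaussian maximum through the covariance between the maximizers of two correlated copies of the field. Tanguy [8] extends this method to exponential tails. Our proof uses their division into strongly and weakly correlated pairs.

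Ding, Eldan and Zhai [9] consider $N$ variables of variance at most $\sigma^2$ whose maximum is located near $m$. They ask whether the variance proxy for moderate deviations can be reduced to $\sigma^2-m^2/(2\ln N)$, and Chen [10] derives a sharp exponent of this kind from Ehrhard's inequality [11]. For tokens with similarities at most $b$, this proxy reaches our value $1/(1-b)$ only when $m^2\ge 2\ln N/(1-b)$. At the location $m^2\approx2\ln N$ suggested by [1], it equals $(1+b)/(1-b)$. Our inequality does not involve $N$.

## 3 Theoretical Analysis

### 3.1 Competition Geometry

**First-overtaking level.** Let $u_1,\dots,u_V$ be distinct unit vectors, let $a_{jk}=\langle u_j,u_k\rangle$, and fix a source $i$. In the Gaussian model of [1], the corrupted state is a positive multiple of $u_i+g/h$, where $g\sim\mathcal N(0,I_d)$. Candidate $j$ overtakes the source exactly when $\langle u_j-u_i,g\rangle>h(1-a_{ij})$. Therefore

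$$
P(h)=\Pr[H\le h],\qquad H=\max_{j\ne i}\langle w_j,g\rangle,\qquad w_j=\frac{u_j-u_i}{1-a_{ij}}. \tag{2}
$$

This is $P_{\rm raw}(\kappa\mid i)$ in the notation of [1], and (2) extends it to all real $h$.

We describe the curve by its *Gaussian quantile function* $f$, defined by $P(f(z))=\Phi(z)$. This function is convex and increasing (Appendix A.1), and $f'$ denotes its right derivative. The median $m=f(0)$ equals $\sqrt d/\kappa_{0.5}$, where $\kappa_{0.5}$ is the half-retention noise magnitude. An exact probit law would read $f(z)=m+z$.

**Sparse vocabularies.** For $b\in[0,1)$, let $S_j=\{k\ne j:a_{jk}>b\}$. We call the vocabulary *$(b,K)$-sparse* if $|S_j|\le K$ for every $j$. This models the geometry reported in [1], where tokens have on average between 0.37 and 12.27 neighbors above similarity 0.3. Every vocabulary is $(b,0)$-sparse for some $b$.

Choose $a\in[b,1)$ such that $a_{ij}\le a$ for all $j\ne i$, and put

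$$
\ell^2=\frac1{1-b},\qquad \sigma^2=\frac2{1-a}.
$$

For $K=0$ we may take $a=b$, so that $\sigma=\sqrt2\,\ell$.

### 3.2 The Slope of Identity Decay

**Main inequality.** In this notation, the Tillich–Zémor inequality is $f'\le\sigma$. Our main result replaces $\sigma$ by $\ell$, up to an explicit error. We write $x_+=\max(x,0)$.

**Theorem 1 (Slope of identity decay).** *Consider any source in a $(b,K)$-sparse vocabulary, and let $A=14\sigma^2\sqrt{\ln(3(2K+1)\sigma/\ell)}$. For every $z\in\mathbb R$, we have $1\le f'(z)\le\sigma$ and*

$$
\big(f'(z)^2-\ell^2\big)\Big(f(z)-\frac{\sigma^2z_+}{f'(z)}\Big)_+^2\le A^2. \tag{3}
$$

*In particular, if $m>0$, then*

$$
1\le f'(z)^2\le \ell^2+\frac{4A^2}{m^2}
\qquad\text{for all } z\le z_0:=\frac{\ell m}{2\sigma^2}. \tag{4}
$$

The closest neighbors of the source thus affect the error term and the range in (4), but not the leading term. For $K=0$, both the leading term $\ell^2$ and the order $m^{-2}$ of the error are optimal (Appendix A.5).

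**General Gaussian maxima.** The upper bounds come from the following statement, which does not refer to tokens.

**Proposition 1 (Quantile inequality).** *Let $w_1,\dots,w_n$ be distinct nonzero vectors with $\|w_j\|\le\sigma$, and let $\ell\ge0$. Suppose there are index sets $\mathcal N_j\ni j$ of size at most $L$ such that*

$$
\langle w_j,w_k\rangle\le\ell^2\quad\text{whenever } k\notin\mathcal N_j\text{ and }j\notin\mathcal N_k .
$$

*Let $f$ be the Gaussian quantile function of $\max_j\langle w_j,g\rangle$. Then, for every $z\in\mathbb R$ and every $s$ with $\ell<s\le f'(z)$,*

$$
\sqrt{s^2-\ell^2}\,\Big(f(z)-\frac{\sigma^2z_+}{s}\Big)\le14\,\sigma^2\sqrt{\ln\frac{3L\sigma}{s}}. \tag{5}
$$

To prove it, we tilt the Gaussian measure so that the maximum exceeds $f(z)$, and reveal the noise along a Brownian path. If the bracket in (5) is large, the maximizer stays unpredictable until almost the end of the path. The drift is then an average of many weakly correlated vectors, which limits the entropy of the tilt (Appendix A.2).

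### 3.3 Optimal Preservation

**Preservation guarantee.** For $m,y\ge0$, define

$$
\Psi(m,y)=\max_{1\le s\le\sqrt2}\Big\{sy+m\sqrt{2-s^2}\Big\}
=\begin{cases}m+y,& y\le m,\\[2pt] \sqrt{2(m^2+y^2)},& y\ge m.\end{cases} \tag{6}
$$

**Theorem 2 (Preservation at every tolerance).** *Let $z\ge0$.*

*(i) If all pairwise similarities are at most $b$, then every source satisfies*

$$
f(z)\le\Psi(m,\ell z)+36\,\ell. \tag{7}
$$

*(ii) If all pairwise similarities equal $b$, then for every $V\ge2$,*

$$
f(z)\ge\Psi(m,\ell z)-4\,\ell .
$$

*(iii) In a $(b,K)$-sparse vocabulary, every $h\ge\Psi(m,\ell z)+28\,\ell\sqrt{\ln(5K+5)}$ satisfies*

$$
1-P(h)\le\bar\Phi(z)+\sum_{j\in S_i}\bar\Phi\Big(h\sqrt{(1-a_{ij})/2}\Big).
$$

*In (i) and (iii), $m$ may be replaced by $\bar m=\sqrt{2\frac{1+b}{1-b}\ln N}$.*

For a tolerance $\delta\le1/2$, part (i) guarantees retention at least $1-\delta$ whenever

$$
\kappa\le\frac{\sqrt d}{\Psi\big(m,\ell\,\bar\Phi^{-1}(\delta)\big)+36\,\ell}.
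$$

Part (iii) shows that a union bound is needed only for the $K$ closest neighbors.

**Comparison with earlier bounds.** For $K=0$, Tillich and Zémor give $f(z)\le m+\sqrt2\,\ell z$. The resulting failure exponent $z^2/2$ is $(h-m)^2/(4\ell^2)$. Apart from the shift of $h$ by $36\ell$, inequality (7) gives the exponent

$$
\frac{(h-m)^2}{2\ell^2}\quad(m\le h\le2m),\qquad\quad
\frac{h^2-2m^2}{4\ell^2}\quad(h\ge2m).
$$

This is twice their exponent on $[m,2m]$ and remains larger afterwards. It is the classical reliability curve of orthogonal signals [12, Ch. 8]. Hence, for a given separation and threshold, a regular simplex has the slowest decay of the failure probability, up to a bounded shift.

If the median is unknown, we can use $\bar m$. For fixed $\delta,K,a,b$, the guaranteed noise magnitude is then asymptotic to $\sqrt{d(1-b)/(2(1+b)\ln V)}$, compared with $\sqrt{d(1-a_{\max})/(4\ln V)}$ from (1). This first-order gain can also be obtained from the tangential bound [4]. The new content of Theorem 2 is the sharp behavior relative to the true median.

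**Euclidean codes.** Inequalities (3) and (7), and the upper bound in (4), do not require unit norms. They hold for nearest-neighbor decoding of $u_i+g/h$ in any finite subset of $\mathbb R^d$ with minimum distance $d_E$. The parameters are then $K=0$, $\ell=\sqrt2/d_E$ and $\sigma=2/d_E$ (Appendix A.3).

### 3.4 Temporal Compression

Let $h_p=f(z_p)$, where $z_p=\Phi^{-1}(p)$. On the linear trajectory $\kappa=\gamma/(1-\gamma)$, retention equals $p$ at time $\gamma_p=\sqrt d/(\sqrt d+h_p)$.

**Corollary 1 (Probit law and transition window).** *Fix $0\le b\le a<1$. Consider a source with similarities at most $a$ in a $(b,K)$-sparse vocabulary, and put $\varepsilon=\ln(K+2)/\ln V$. With a constant $C$ depending only on $a$,*

$$
\sup_h\big|P(h)-\Phi(h-m)\big|\le\frac{1}{2\sqrt{2\pi e}}\ln\frac1{1-b}+C\varepsilon, \tag{8}
$$

$$
2z_{0.9}\le h_{0.9}-h_{0.1}\le\frac{2z_{0.9}}{\sqrt{1-b}}+C\varepsilon . \tag{9}
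$$

*As $\varepsilon\to0$,*

$$
\frac{1-\sqrt b}{1+\sqrt b}-o(1)\le\frac{m^2}{2\ln V}\le\frac{1+b}{1-b}+o(1). \tag{10}
$$

*If also $d/\ln V\to\infty$, then $1-\gamma_{0.5}\sim m/\sqrt d$ and*

$$
2z_{0.9}-o(1)\le\sqrt d\,(\gamma_{0.1}-\gamma_{0.9})\le\frac{2z_{0.9}}{\sqrt{1-b}}+o(1). \tag{11}
$$

*Both constants in (9) and (11) are attained as $V\to\infty$.*

The case $b=K=0$ recovers the probit law in (1), centered at the median, with the same order of error. Allowing $V^{o(1)}$ close neighbors per token preserves the limiting shape, the window and the first-order location. For $b>0$, the window widens asymptotically by at most $(1-b)^{-1/2}$, which is less than 1.2 at $b=0.3$.

## 4 Conclusion

Temporal compression of token identity requires neither orthogonal embeddings nor independent residuals. In a large sparse vocabulary, the width of the transition is controlled by the bulk similarity rather than by the closest neighbors. The same inequality gives an asymptotically optimal preservation curve for a given separation and half-retention point.

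## Limitations

The inequalities are non-asymptotic, but their constants are large. At present vocabulary sizes, where $m\approx4.5$, our upper bounds do not improve numerically on $f'\le\sigma$. The gain appears when $m/\ell$ is large. Sparsity is a worst-case condition, whereas the neighbor counts in [1] are averages. The extremal examples use $d\ge V$. We treat top-1 retention under isotropic Gaussian noise, and do not address logarithmic retention or mask-biased endpoints.

## References

[1] Z. Jia, P. Zhang, G. Li, D. Wu, Y. Fu, S. Li, B. Shi and S. Weng. LLaCO: Continuous diffusion for large language models with competition-aware semantic scheduling. arXiv:2610.32604, 2026.

[2] J.-P. Tillich and G. Zémor. The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Trans. Inf. Theory* 50, 2004.

[3] O. Davis et al. On the design space of continuous diffusion language models. arXiv:2610.13834, 2026.

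[4] E. R. Berlekamp. The technology of error-correcting codes. *Proc. IEEE* 68, 1980.

[5] A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

[6] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138, 2020.

[7] S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.

[8] K. Tanguy. Some superconcentration inequalities for extrema of stationary Gaussian processes. arXiv:1503.06563, 2015.

[9] J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592, 2013.

[10] Y. Chen. Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392, 2026.

[11] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

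[12] R. G. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.

[13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[14] R. J. Adler and J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.

## A Details of Theoretical Analysis

Appendices A.1 and A.2 concern general Gaussian maxima. Appendices A.3–A.6 apply them to tokens, in the order of Section 3.

We write $\phi=\Phi'$ and use $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The expected maximum of $n$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\ln n}$. The maximum $T_n$ of $n$ independent standard Gaussians satisfies the classical estimates $m_n=\mathbb ET_n\sim\sqrt{2\ln n}$ and $\operatorname{Var}T_n\asymp1/\ln n$.

### A.1 Gaussian Quantile Functions

Let $H(x)=\max_{j\le n}\langle w_j,x\rangle$, where $0<\|w_j\|\le\sigma$, and let $P(h)=\Pr[H(g)\le h]$. The function $P$ is continuous, since each level set of $H$ lies in finitely many hyperplanes. Also, $P<1$ everywhere.

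Ehrhard's inequality [11] states that $C\mapsto\Phi^{-1}(\Pr[g\in C])$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $H$, it shows that $\zeta=\Phi^{-1}\circ P$ is concave on $\{P>0\}$. Since $\zeta$ tends to infinity, it is strictly increasing there, and it maps this interval onto $\mathbb R$. Its inverse $f$ is therefore convex and increasing. Moreover, $\zeta(H(g))$ is standard Gaussian.

The union bound $1-P(h)\le n\bar\Phi(h/\sigma)$ for $h\ge0$ gives $\limsup_{z\to\infty}f(z)/z\le\sigma$. By convexity, $f'\le\sigma$ everywhere. Together with $P(0)\le1/2$ and Jensen's inequality, this yields

$$
f'\le\sigma,\qquad 0\le m\le\mathbb EH(g)\le m+\sigma. \tag{A.1}
$$

### A.2 Proof of Proposition 1

By scaling, assume $\sigma=1$, so that $s\le1$. Put

$$
h=f(z),\qquad q=\frac{h-z_+/s}{7},\qquad R=sq,\qquad\Gamma=\ln\frac{3L}s>1 .
$$

There is nothing to prove if $q\le0$. For $q>0$, the claim is

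$$
(s^2-\ell^2)\,q^2\le4\Gamma. \tag{A.2}
$$

This is immediate if $R^2\le4\Gamma$. We therefore assume $R^2>4\Gamma$, and in particular $R>2$. Set

$$
\theta=z_++3R,\qquad\lambda=\theta/s=h-4q .
$$

Since $f'\ge s$ on $[z,\infty)$, the function $\zeta$ is $1/s$-Lipschitz on $[h,\infty)$.

**The tilted measure.** Define

$$
\eta(y)=\min\{1,(y-z)_+\},\qquad Z=\int\eta(y)^2\phi(y-\theta)\,dy .
$$

We have $Z\ge1/2$, because $\theta\ge z+1$. Let $\chi(y)=0$ for $y\le h$, and

$$
\chi(y)=Z^{-1}\eta(\zeta(y))^2\,e^{\theta\zeta(y)-\theta^2/2}\qquad\text{for }y>h.
$$

The function $\chi$ is nondecreasing. The function $F=\chi\circ H$ is locally Lipschitz, both $F$ and $\nabla F$ grow at most exponentially, and $\mathbb EF(g)=1$.

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion under $\mathbb P$, with filtration $(\mathcal F_t)$, and let $d\mathbb Q=F(B_1)\,d\mathbb P$. Write $G=\zeta(H(B_1))$, and let $J$ be the almost surely unique index attaining $H(B_1)$.

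Under $\mathbb Q$, we have $H(B_1)>h$ almost surely, and $G$ has density $\eta(y)^2\phi(y-\theta)/Z$. Since $\eta$ is nondecreasing, $\mathbb E_{\mathbb Q}G\ge\theta$. Hence

$$
\mathbb E_{\mathbb Q}\ln F(B_1)
=\mathbb E_{\mathbb Q}\ln\frac{\eta(G)^2}{Z}+\theta\,\mathbb E_{\mathbb Q}G-\frac{\theta^2}2\ \ge\ \frac{\theta^2}2, \tag{A.3}
$$

where the first term is nonnegative because it is a relative entropy with respect to $\mathcal N(\theta,1)$.

By the chain rule, $\nabla\ln F(B_1)=(\alpha+\beta)w_J$ holds $\mathbb Q$-almost surely, where

$$
\alpha=\theta\,\zeta'(H(B_1))\in[0,\lambda],\qquad
\beta=2\zeta'(H(B_1))\frac{\eta'(G)}{\eta(G)} .
$$

The cutoff term is small:

$$
\mathbb E_{\mathbb Q}\beta^2\le\frac8{s^2}\int_z^{z+1}\phi(y-\theta)\,dy
\le\frac8{s^2}\bar\Phi(3R-1)\le\frac4{s^2}e^{-2R^2}. \tag{A.4}
$$

**Entropy and drift.** We use Föllmer's representation of entropy (see [13]):

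$$
2\,\mathbb E_{\mathbb Q}\ln F(B_1)=\int_0^1\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[\nabla\ln F(B_1)\mid\mathcal F_t]\big\|^2dt. \tag{A.5}
$$

To verify it in our setting, let $X_t=\mathbb E[F(B_1)\mid\mathcal F_t]$, which is positive for $t<1$. The Clark–Ocone formula gives $dX_t=\langle\xi_t,dB_t\rangle$, with $\xi_t=\mathbb E[\nabla F(B_1)\mid\mathcal F_t]$. All moments of $X_t$ and $\xi_t$ are bounded in $t$. Apply Itô's formula to $(X_t+\epsilon)\ln(X_t+\epsilon)$, take expectations, and let $\epsilon\downarrow0$. This gives

$$
2\,\mathbb E[X_1\ln X_1]=\int_0^1\mathbb E\frac{\|\xi_t\|^2}{X_t}\,dt .
$$

Since $\nabla F=0$ almost everywhere on $\{F=0\}$, Bayes' rule turns this identity into (A.5).

Fix $t\in(0,1)$, and put

$$
p_j=\mathbb Q(J=j\mid\mathcal F_t),\qquad
\rho_t=\mathbb E_{\mathbb Q}\max_k\sum_{j\in\mathcal N_k}p_j .
$$

Then $\mathbb E_{\mathbb Q}[\alpha w_J\mid\mathcal F_t]=\sum_j\alpha_jw_j$, with $0\le\alpha_j\le\lambda p_j$. By hypothesis,

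$$
\langle w_j,w_k\rangle\le\ell^2+\mathbf 1\{j\in\mathcal N_k\}+\mathbf 1\{k\in\mathcal N_j\}.
$$

Expanding the square gives

$$
\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[\alpha w_J\mid\mathcal F_t]\big\|^2\le\lambda^2(\ell^2+2\rho_t).
$$

Let $\Sigma=(\ell^2+2\int_0^1\rho_t\,dt)^{1/2}$. Combining (A.3)–(A.5) with Minkowski's inequality and conditional Jensen's inequality yields

$$
\theta\le\lambda\Sigma+\frac2s e^{-R^2}.
$$

Since $\lambda=\theta/s$ and $\theta\ge6$, we get $s\le\Sigma+\frac13e^{-R^2}$. Using $s^2-\Sigma^2\le2s(s-\Sigma)$ and $s\le1$, we conclude that

$$
s^2-\ell^2\le2\int_0^1\rho_t\,dt+e^{-R^2}. \tag{A.6}
$$

**Unpredictability of the maximizer.** Put $\tau=1-t$ and $U=B_1-B_t$. Consider the event

$$
\mathcal E=\{G\ge z+1+R\}\cap\{\langle w_J,U\rangle\ge\tau(h-2q)\}.
$$

Its first condition fails with $\mathbb Q$-probability at most $2\bar\Phi(2R-1)\le e^{-R^2}$.

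For the second condition, note that the density of $\mathbb Q$ depends only on $B_1$. Given $B_1$, the path is therefore still a Brownian bridge, and $\langle w_J,U\rangle$ is Gaussian with mean $\tau H(B_1)\ge\tau h$ and variance $t\tau\|w_J\|^2\le\tau$. Thus

$$
\mathbb Q(\mathcal E^c)\le e^{-R^2}+e^{-2\tau q^2}. \tag{A.7}
$$

Next fix $j$, and let $r=\min\{2\tau q,\,sR\}$. We shift the noise by $-rw_j$; a shift argument of a similar kind appears in [9, Lemma 2.2].

On $\mathcal E\cap\{J=j\}$, the value $y=\langle w_j,B_1\rangle$ satisfies

$$
y\ge f(z+1+R)\ge f(z+1)+r .
$$

Hence $\eta\circ\zeta=1$ on $[y-r,y]$, and $\ln\chi$ is $\lambda$-Lipschitz on this interval. Also, $H(B_1-rw_j)\ge y-r$. It follows that, on this event,

$$
F(B_1-rw_j)\ge\chi(y-r)\ge e^{-\lambda r}F(B_1).
$$

Under $\mathbb P$, the increment $U\sim\mathcal N(0,\tau I)$ is independent of $\mathcal F_t$. The Gaussian change-of-mean formula and the identity $h-2q=\lambda+2q$ give

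$$
\begin{aligned}
X_t&=\mathbb E\Big[F(B_1-rw_j)\exp\Big(\frac{r\langle w_j,U\rangle}{\tau}-\frac{r^2\|w_j\|^2}{2\tau}\Big)\Bigm|\mathcal F_t\Big]\\
&\ge e^{2qr-r^2/(2\tau)}\;\mathbb E\big[F(B_1)\mathbf 1_{\mathcal E\cap\{J=j\}}\bigm|\mathcal F_t\big].
\end{aligned}
$$

Divide by $X_t$, and use $r\le2\tau q$ and $qsR=R^2$. Almost surely, for every $j$,

$$
\mathbb Q(\mathcal E\cap\{J=j\}\mid\mathcal F_t)\le e^{-qr}\le e^{-2\tau q^2}+e^{-R^2}. \tag{A.8}
$$

Since $|\mathcal N_k|\le L$, inequalities (A.7) and (A.8) imply

$$
\rho_t\le2L\big(e^{-2\tau q^2}+e^{-R^2}\big).
$$

We also have $\rho_t\le1$, so

$$
\int_0^1\rho_t\,dt\le\int_0^\infty\min\{1,2Le^{-2\tau q^2}\}\,d\tau+2Le^{-R^2}
=\frac{1+\ln(2L)}{2q^2}+2Le^{-R^2}.
$$

**Completion of the proof.** Substitute this bound into (A.6) and multiply by $q^2=R^2/s^2$:

$$
(s^2-\ell^2)q^2\le1+\ln(2L)+\frac{5L}{s^2}R^2e^{-R^2}.
$$

Now $R^2e^{-R^2/2}\le1$, and $e^{-R^2/2}\le e^{-2\Gamma}=s^2/(9L^2)$. The right side is therefore at most $\Gamma+2\le4\Gamma$. This proves (A.2). ∎

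### A.3 Proof of Theorem 1

**Covariances of competitors.** Put $D_{jk}=\frac12\|u_j-u_k\|^2=1-a_{jk}$, $D_j=D_{ij}$ and $D=1-b$. Then $w_j=(u_j-u_i)/D_j$, and polarization gives

$$
\|w_j\|^2=\frac2{D_j},\qquad
\langle w_j,w_k\rangle=\frac{D_j+D_k-D_{jk}}{D_jD_k},\qquad
\|w_j-w_k\|^2=\frac{2D_{jk}}{D_jD_k}. \tag{A.9}
$$

The $w_j$ are thus distinct and nonzero, with norms at most $\sigma$. If $D_j,D_k,D_{jk}\ge D$, then

$$
\langle w_j,w_k\rangle\le\frac{D_j+D_k-D}{D_jD_k}
=\frac1D-\frac{(D_j-D)(D_k-D)}{D\,D_jD_k}\le\ell^2. \tag{A.10}
$$

**Upper bounds.** By (A.10), Proposition 1 applies with $\mathcal N_j=(\{j\}\cup S_j\cup S_i)\setminus\{i\}$ and $L=2K+1$. If $f'(z)\le\ell$, then (3) is trivial. Otherwise it follows from (5) with $s=f'(z)$. The bound $f'\le\sigma$ is (A.1).

If $f'(z_0)>\ell$, then

$$
f(z_0)-\frac{\sigma^2z_0}{f'(z_0)}\ge m-\frac{\sigma^2z_0}{\ell}=\frac m2 .
$$

So (3) gives the upper bound in (4) at $z_0$, and convexity extends it to all $z\le z_0$.

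Only the distances $D_{jk}$ were used. For an arbitrary Euclidean code, nearest-neighbor decoding is described by (2) with $w_j=(u_j-u_i)/D_j$, and (A.9) and (A.10) hold with $D=d_E^2/2$. The argument above and the first paragraph of Appendix A.4 then give the extension stated in Section 3.3.

**Lower bound.** As in [1], write $w_j=v_j-u_i$, where

$$
v_j=\frac{u_j-a_{ij}u_i}{1-a_{ij}}\perp u_i,\qquad \|v_j\|^2=\frac{1+a_{ij}}{1-a_{ij}}. \tag{A.11}
$$

Then $H=T-Y$, where $T=\max_j\langle v_j,g\rangle$ is independent of the standard Gaussian $Y=\langle u_i,g\rangle$. Hence $P(h)=\mathbb E\,\Phi(h-T)$.

The function $I=\phi\circ\Phi^{-1}$ is concave, because $I''=-1/I$. By Jensen's inequality,

$$
P'(h)=\mathbb E\,I(\Phi(h-T))\le I(P(h)).
$$

This says $\zeta'\le1$, or equivalently $f'\ge1$. ∎

### A.4 Proof of Theorem 2(i) and (iii)

**Integrating the quantile inequality.** We first show that every family as in Proposition 1 with $\sigma=\sqrt2\,\ell$ satisfies

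$$
f(z)\le\Psi(f(0),\ell z)+A_0\,\ell\quad(z\ge0),\qquad A_0=28\sqrt{\ln(5L)}. \tag{A.12}
$$

Scale so that $\ell=1$, and write $m=f(0)$ and $s_1=f'(z)\le\sqrt2$. If $s_1\le1$, then $f(z)\le m+z\le\Psi(m,z)$. Otherwise define

$$
c(s)=\min_{0\le y\le z}\{f(y)-sy\},\qquad 1\le s\le s_1 .
$$

This function is Lipschitz, with $c(1)\le m$ and $c(s_1)=f(z)-s_1z$.

Any minimizer $y_s$ satisfies $f'(y_s)\ge s$. For $y_s<z$ this follows from minimality, and for $y_s=z$ from $s\le s_1$. Wherever $c$ is differentiable, $c'(s)=-y_s$. Applying (5) at $y_s$, we obtain for almost every $s\in(1,s_1)$

$$
c(s)+\frac{2-s^2}{s}\,c'(s)=f(y_s)-\frac{2y_s}{s}\le\frac{A_0}{\sqrt{s^2-1}} .
$$

Multiplying by $s(2-s^2)^{-3/2}$ gives

$$
\frac{d}{ds}\,\frac{c(s)}{\sqrt{2-s^2}}\le A_0\,\frac{d}{ds}\sqrt{\frac{s^2-1}{2-s^2}} .
$$

Integration from $1$ yields

$$
c(s)\le m\sqrt{2-s^2}+A_0\sqrt{s^2-1}
$$

for $s<s_1$, and by continuity also for $s=s_1$. Therefore

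$$
f(z)\le s_1z+m\sqrt{2-s_1^2}+A_0\le\Psi(m,z)+A_0,
$$

which proves (A.12).

**Application to tokens.** Let $H_{\rm far}$ be the maximum in (2) restricted to $j\notin S_i$. If there is no such candidate, (iii) is the union bound. Otherwise, by (A.9) and (A.10), this family satisfies Proposition 1 with $\sigma=\sqrt2\,\ell$ and $L=K+1$.

The median of $H_{\rm far}$ is at most $m$, since $H_{\rm far}\le H$. By (A.1) and (A.11), it is also at most $\mathbb EH_{\rm far}\le\bar m$. The function $\Psi$ is nondecreasing in its first argument. So (A.12) gives $\Pr[H_{\rm far}>h]\le\bar\Phi(z)$ for every $h$ as in (iii), with either $m$ or $\bar m$.

Adding $\Pr[\langle w_j,g\rangle>h]=\bar\Phi(h\sqrt{D_j/2})$ over $j\in S_i$ proves (iii). Part (i) is the case $K=0$, since $28\sqrt{\ln5}<36$. ∎

### A.5 Extremal Vocabularies

If all similarities equal $b$, then (A.9) gives $\|w_j\|^2=2\ell^2$ and $\langle w_j,w_k\rangle=\ell^2$ for $j\ne k$. Thus $H$ has the law of $\ell(T_N-Y)$, with $Y$ an independent standard Gaussian.

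**Proof of Theorem 2(ii).** By scaling, it suffices to treat $b=0$ and $\ell=1$. For $z\le m$, the bound $f'\ge1$ gives $f(z)\ge m+z=\Psi(m,z)$.

For $z\ge m$, we use

$$
\bar\Phi(y-2)\ge0.9\,e^{-y^2/2}\qquad(y\ge0). \tag{A.13}
$$

For $y\le1/2$, this follows from $\Phi(3/2)>0.9$. The Gaussian hazard rate $\phi/\bar\Phi$ is 1-Lipschitz and is less than $1/2$ at $-3/2$. For $y\ge1/2$, its value at $y-2$ is therefore at most $y$. So $e^{y^2/2}\bar\Phi(y-2)$ is nondecreasing on $[1/2,\infty)$, which proves (A.13).

Take $y=\sqrt{(m^2+z^2)/2}\ge m$. By (A.1), $m\le m_N\le\sqrt{2\ln N}$, so $N\ge e^{m^2/2}$. Using $1-e^{-x}\ge(1-e^{-1})x$ on $[0,1]$, we get

$$
\Pr[T_N>y-2]\ge1-e^{-N\bar\Phi(y-2)}\ge0.9\,(1-e^{-1})\,e^{(m^2-y^2)/2}.
$$

The event $\{-Y>y-2\}$ is independent of $T_N$. Hence

$$
\Pr[H>2y-4]\ge0.81\,(1-e^{-1})\,e^{m^2/2-y^2}>\tfrac12e^{-z^2/2}\ge\bar\Phi(z).
$$

It follows that $f(z)\ge2y-4=\Psi(m,z)-4$. ∎

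**Optimality of (4).** Take $a=b$ and let $N\to\infty$, so that $m^2\sim2\ell^2\ln N$ and $z_0=m/(4\ell)$. The Gaussian Poincaré inequality gives

$$
\ell^2(1+\operatorname{Var}T_N)=\operatorname{Var}H\le\int f'(y)^2\phi(y)\,dy\le f'(z_0)^2+2\ell^2\,\bar\Phi(z_0).
$$

The last term decays as a power of $N$, while $\operatorname{Var}T_N\asymp1/\ln N$. Thus $f'(z_0)^2\ge\ell^2+c\,\ell^4/m^2$ for large $N$, with an absolute constant $c>0$.

### A.6 Proof of Corollary 1

**Location.** The graph joining tokens of similarity above $b$ has maximum degree at most $K$. A greedy choice therefore gives a set $S$ of at least $N/(K+1)$ competitors with pairwise similarities at most $b$. In particular, $\ln|S|\ge(1-2\varepsilon)\ln V$.

The Sudakov–Fernique inequality [14, §2.2] states that enlarging all increment variances of a centered Gaussian vector cannot decrease its expected maximum. By (A.9) and $D_j\le2$, distinct $j,k\in S$ satisfy $\|w_j-w_k\|^2\ge(1-b)/2$. Hence $\mathbb EH\ge\frac12\sqrt{1-b}\;m_{|S|}$.

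Small $\varepsilon$ forces $V$ to be large. By (A.1), there are thus $c_0,\varepsilon_0>0$, depending only on $a$, such that

$$
m\ge c_0\sqrt{\ln V}\qquad\text{whenever }\varepsilon\le\varepsilon_0. \tag{A.14}
$$

For the sharper bound in (10), fix $c\in(\sqrt b,1)$. Suppose that $n$ members of $S$ have $a_{ij}\le-c$. The squared norm of their sum is at least $n^2c^2$ and at most $n+n^2b$, so $n\le1/(c^2-b)$. The remaining members satisfy $\|w_j-w_k\|^2\ge2(1-b)/(1+c)^2$. As $\varepsilon\to0$, this gives

$$
\mathbb EH\ge(1-o(1))\,\frac{\sqrt{1-b}}{1+c}\,\sqrt{2\ln V}.
$$

In the other direction, bound $T$ by the sum of the positive parts of its maxima outside and inside $S_i$. By (A.11),

$$
\mathbb EH=\mathbb ET\le\sqrt{2\,\frac{1+b}{1-b}\,\ln V}+\sigma\sqrt{2\ln(K+1)} .
$$

Now (10) follows from (A.1) by letting $c\downarrow\sqrt b$.

**Profile and width.** If $\varepsilon$ exceeds a positive constant depending only on $a$, then (8) and (9) hold for large enough $C$, since $1\le f'\le\sigma$. We may therefore assume (A.14) and $z_0\ge z_{0.9}$.

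Since $A^2\le C\ln(K+2)$, inequality (4) gives

$$
1\le f'\le\ell+C\varepsilon\quad\text{on }(-\infty,z_0].
$$

Integrating over $[-z_{0.9},z_{0.9}]$ proves (9).

By Appendix A.3, $0<P<1$ on $\mathbb R$, so every real $h$ has the form $f(z)$. If $z\le z_0$, then $h-m=\bar sz$ for some $\bar s\in[1,\ell+C\varepsilon]$. Since $|x|\phi(x)\le(2\pi e)^{-1/2}$,

$$
|P(h)-\Phi(h-m)|=\int_1^{\bar s}|z|\,\phi(uz)\,du\le\frac{\ln\bar s}{\sqrt{2\pi e}}\le\frac{\ln\ell}{\sqrt{2\pi e}}+C\varepsilon .
$$

If $z>z_0$, then both $P(h)$ and $\Phi(h-m)$ are at least $\Phi(z_0)$. Their difference is at most $\bar\Phi(z_0)$, which is at most $C\varepsilon$ by (A.14). This proves (8).

**Trajectory time.** By (9) and (10), the levels $h_{0.1}$, $m$ and $h_{0.9}$ are eventually positive and of order $\sqrt{\ln V}=o(\sqrt d)$. The remaining asymptotics follow from

$$
1-\gamma_{0.5}=\frac m{\sqrt d+m},\qquad
\gamma_{0.1}-\gamma_{0.9}=\frac{\sqrt d\,(h_{0.9}-h_{0.1})}{(\sqrt d+h_{0.1})(\sqrt d+h_{0.9})}.
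$$

Finally, in the vocabulary of Appendix A.5, $H-\ell m_N$ converges in law to $\mathcal N(0,\ell^2)$, because $\operatorname{Var}T_N\to0$. This attains the upper constants in (9) and (11). The orthogonal vocabulary is $(b,K)$-sparse for all $b$ and $K$, and it attains the lower constants. ∎
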